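# On the Limits of the Conic Approach to Network Games in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimou showed that two-player zero-sum bilinear games on bases of convex cones in reflexive Banach spaces have Nash equilibria computable by conic programming, and proposed an extension to polymatrix games. We determine exactly how far existence extends. Give each of finitely many players an infinite-dimensional reflexive space, and fix bounded bilinear forms for their pairwise interactions. Equilibria exist for all bases and all linear payoff terms if and only if each strongly connected component of the network is, after a positive rescaling of payoffs, pairwise zero-sum up to compact operators.

If no non-zero linear combination of the two forms on an edge is compact, we obtain a trichotomy. When all components are zero-sum after rescaling, conic programs produce an equilibrium. When the remaining components each consist of one team facing independent adversaries, approximate equilibria exist but exact ones may not. Every other network carries a game with no $\varepsilon$-equilibrium for some $\varepsilon>0$.

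## 1 Introduction

Consider $N$ players who choose points $x_i$ in standard simplices and receive the payoffs $\sum_{j\ne i}x_i^\top A_{ij}x_j$. By Nash's theorem, such a *polymatrix game* has an equilibrium whatever the matrices are. If in addition
$$A_{ij}+A_{ji}^\top=0\qquad\text{for all }i\neq j,\tag{1.1}$$
then the equilibria are the solutions of a linear program [2, 3]. In finite dimensions, therefore, (1.1) matters for computation and not for existence.

Dimou [5] carried the case $N=2$ of (1.1) to bases of convex cones in reflexive Banach spaces, with conic programs in place of linear ones. The last section of [5] proposes doing the same for networks. We answer the following question: *for which networks do equilibria exist on all bases?*

### 1.1 Contributions

We fix infinite-dimensional reflexive spaces and bounded bilinear forms $A_{ij}$. We let the bases vary, together with a linear term in each player's own strategy.

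Our first result (Theorems 3.1(i) and 4.1(i)) needs no further assumption. Equilibria always exist if and only if there are weights $w_i>0$ such that $w_iA_{ij}+w_jA_{ji}^\top$ is compact whenever $i$ and $j$ lie in the same strongly connected component.

Our second result (Corollary 4.1) assumes that no non-zero combination of $A_{ij}$ and $A_{ji}^\top$ is compact. This holds, for example, for all networks $a_{ij}\langle x_i,x_j\rangle$ on an infinite-dimensional Hilbert space. Exact equilibria then always exist precisely for the networks that conic programming solves by the method of [3], one component at a time. Asking only for approximate equilibria admits exactly one more kind of component: a team with a common payoff, opposed by players who do not interact with each other.

The main work is the necessity of these conditions, which rests on four families of counterexamples.

### 1.2 The importance of the zero-sum assumption

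In [5], the minimax theorem for bases is compared with the fixed-point theorems of Fan and Glicksberg. Those theorems need jointly continuous payoffs. In general a base is only weakly compact, and a bilinear form is only separately weakly continuous. Our results show that this difference is decisive.

The obstructions also cannot be detected edge by edge. Example 5.1 gives cycles of every length $N\ge3$ in which each proper subnetwork is solved by conic programming, while the whole cycle can lack approximate equilibria.

### 1.3 Related work

Linear programs for zero-sum networks are due to Bregman and Fokin [2] and Cai et al. [3]. Semidefinite networks are treated in [11], and [6] gives a recent converse reduction for two-player semidefinite games. Our sufficiency proofs adapt [3], Nikaidô and Isoda [15], and the team-maxmin argument of von Stengel and Koller [18].

The closest negative results are individual examples. Simon and Tomkowicz built Bayesian games without measurable approximate equilibria, first for three players [16] and then for two [17]. Levy [12] deduced from [16] that separately continuous payoffs on compact convex sets do not guarantee approximate equilibria. Holzman [10] characterized the two-player win-lose games all of whose subgames have a value. None of these works characterizes the networks on which existence fails.

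Our trichotomy has a parallel for finite games. There, zero-sum networks are solvable in polynomial time, teams with independent adversaries are CLS-complete [9], and networks of strictly competitive games are PPAD-complete [4].

Three ingredients of the constructions have known sources. Lipschitz maps without approximate fixed points go back to Lin and Sternfeld [13]. We need one of a special form, and build it from a tube with a counter-current, as in Hirsch, Papadimitriou and Vavasis [8]. Encoding fixed points by imitation follows McLennan and Tourky [14]. The grid of regularization weights in Lemma 4.3 adapts a device of Bernasconi and Castiglioni [1].

### 1.4 Structure of the paper

Section 2 fixes notation. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 gives examples, and Section 6 lists open questions.

## 2 Preliminaries and notation

Throughout, $X_1,\dots,X_N$ are real infinite-dimensional reflexive Banach spaces. A bounded bilinear form on $X_i\times X_j$ is *compact* if the associated operator $X_i\to X_j^*$ is compact. Compact forms are jointly weakly continuous on bounded sets. For real sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$, and $e_0,e_1,\dots$ are the unit vectors.

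### 2.1 Bases of convex cones

A *base* is a non-empty set $S=\{x\in C:\langle\alpha,x\rangle=1\}$, where $C$ is a closed convex cone and $\alpha$ lies in the interior of the dual cone $C^*$. The condition on $\alpha$ says that $\|x\|\le M\langle\alpha,x\rangle$ on $C$ for some $M$. Hence the bases are exactly the non-empty closed bounded convex subsets of closed hyperplanes that miss the origin. They are weakly compact.

We use the minimax theorem in the following form (see [7], or apply [5, Section 3.2] to $\{1\}\times S$ and $\{1\}\times T$). *A continuous biaffine function on a product of two reflexive spaces has a saddle point on every product $S\times T$ of non-empty closed bounded convex sets.*

### 2.2 Network games

A *network* $A$ is a family of bounded bilinear forms $A_{ij}$ on $X_i\times X_j$, $i\ne j$. We write $A_{ji}^\top(x,y):=A_{ji}(y,x)$. A *game on $A$* is given by bases $S_i\subset X_i$ and functionals $\ell_i\in X_i^*$. Its payoffs are
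$$u_i(x):=\ell_i(x_i)+\sum_{j\ne i}A_{ij}(x_i,x_j).$$
The *regret* of player $i$ is $\sup_{x_i'\in S_i}u_i(x_i',x_{-i})-u_i(x)$. A profile is an *$\varepsilon$-equilibrium* if all regrets are at most $\varepsilon$, and an *equilibrium* if they vanish.

We call $A$ *solvable* if every game on $A$ has an equilibrium. We call it *approximately solvable* if every game on $A$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.

Draw an arc $j\to i$ when $A_{ij}\ne0$. A *component* is a strongly connected component of this digraph.

**Definition 2.1.** A component $I$ is

- *zero-sum* if, for some weights $w_i>0$, we have $w_iA_{ij}+w_jA_{ji}^\top=0$ for all distinct $i,j\in I$;
- *essentially zero-sum* if, for some weights $w_i>0$, all these forms are compact;
- of *team type* if there are weights $w_i>0$ and a partition $I=I_+\cup I_-$, with $I_-$ possibly empty, such that $w_iA_{ij}=w_jA_{ji}^\top$ within $I_+$, $w_iA_{ij}=-w_jA_{ji}^\top$ between $I_+$ and $I_-$, and $A_{ij}=0$ within $I_-$.

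The following assumption is used only where it is stated.

**(H)** For all $i\ne j$, every compact linear combination of $A_{ij}$ and $A_{ji}^\top$ is the zero form.

### 2.3 Essential directions

Define the subspace
$$V_{ij}:=\{(s,t)\in\mathbb R^2: sA_{ij}+tA_{ji}^\top\text{ is compact}\}^\perp .$$
Then $(a,b)\in V_{ij}$ if and only if $(b,a)\in V_{ji}$. Also, $V_{ij}$ contains a vector $(1,b)$ if and only if $A_{ij}$ is not compact.

**Lemma 2.1.** *For each $(a,b)\in V_{ij}$ there is $M$ such that any closed subspaces $X\subset X_i$ and $Y\subset X_j$ of finite codimension contain vectors $p\in X$, $q\in Y$ of norm at most $M$ with $A_{ij}(p,q)=a$ and $A_{ji}(q,p)=b$.*

*Proof.* For a form $D$, let $\|D\|_e$ be the infimum of the norms of its restrictions to such products $X\times Y$. This is a seminorm.

If $D$ is not compact, there are a weakly null sequence $x_n$ and a weakly convergent sequence $y_n\rightharpoonup y$ with $\inf D(x_n,y_n)>0$. Then $\liminf D(x_n,y_n-y)>0$. The distance from a weakly null sequence to a closed subspace of finite codimension tends to zero. Hence $\|D\|_e>0$.

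Assume $(a,b)\neq0$, and put
$$P:=\frac{aA_{ij}+bA_{ji}^\top}{a^2+b^2},\qquad Q:=bA_{ij}-aA_{ji}^\top .$$
We need $P(p,q)=1$ and $Q(p,q)=0$. By the definition of $V_{ij}$, no form $P-cQ$ is compact. Lines are closed in the normed quotient associated with $\|\cdot\|_e$, so there is $\theta>0$ with $\|P-cQ\|_e>\theta$ for all real $c$.

If $Q$ vanishes on $X\times Y$, take unit vectors with $P(p,q)>\theta$ and rescale. Otherwise take unit vectors $x\in X$, $y\in Y$ such that $Q(x,y)$ is at least half the norm of $Q$ on $X\times Y$. Choose $c$ with $(P-cQ)(x,y)=0$. There are unit vectors $x'\in X$, $y'\in Y$ such that $P$ and $Q$ vanish at $(x',y)$ and $(x,y')$, and $(P-cQ)(x',y')>\theta$. Put
$$p:=x+x',\qquad q:=y'-\frac{Q(x',y')}{Q(x,y)}\,y .$$
Then $\|p\|\le2$, $\|q\|\le3$, $Q(p,q)=0$ and $P(p,q)>\theta$. Rescale $q$. ∎

## 3 Zero-sum structure proves existence

**Theorem 3.1.**

*(i) If every component is essentially zero-sum, then $A$ is solvable.*

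*(ii) If every component is zero-sum, an equilibrium of any game on $A$ is obtained by solving one conic linear program per component.*

*(iii) If every component is essentially zero-sum or of team type, then $A$ is approximately solvable.*

*Proof.* Order the components so that all arcs between them point forward. Once the earlier components have chosen their strategies, they contribute only linear terms to the next one. We may therefore assume that there is a single component. Let $S:=\prod_iS_i$.

(i) For $x'\in S$ put
$$D(x'):=\Big\{x\in S:\sum_iw_iu_i(x_i',x_{-i})\le\sum_iw_iu_i(x)\Big\}.$$
The left side is affine and continuous in $x$. The right side is a sum of linear terms and compact forms. So $D(x')$ is weakly compact.

Finitely many of these sets have a common point, by Nash's theorem on the convex hulls of the strategies involved. Hence all of them have a common point $x$. Letting $x'$ differ from $x$ in one coordinate shows that $x$ is an equilibrium.

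(ii) Let $S_i$ be defined by $C_i$ and $\alpha_i$, and consider the program
$$\begin{aligned}
\min_{x,v}\ \ &\sum_iw_i\big(v_i-\ell_i(x_i)\big)\\
\text{s.t.}\ \ &v_i\alpha_i-\ell_i-\sum_{j\ne i}A_{ij}(\cdot,x_j)\in C_i^*,\qquad x_i\in C_i,\qquad\langle\alpha_i,x_i\rangle=1 .
\end{aligned}$$
The first constraint says that $v_i$ is at least the best-reply payoff of player $i$. The bilinear terms cancel in $\sum_iw_iu_i$, so the objective equals $\sum_iw_i(v_i-u_i(x))\ge0$. By (i) the minimum is zero. The optimal $x$ are therefore exactly the equilibria.

(iii) It remains to treat a component of team type. Write $x$ and $y$ for the profiles of $I_+$ and $I_-$, and put
$$\Pi(x,y):=\sum_{i\in I_+}w_i\ell_i(x_i)-\sum_{j\in I_-}w_j\ell_j(y_j)+\sum_{\substack{i,j\in I_+\\ i<j}}w_iA_{ij}(x_i,x_j)+\sum_{\substack{i\in I_+\\ j\in I_-}}w_iA_{ij}(x_i,y_j).$$
A deviation of $i\in I_\pm$ changes $w_iu_i$ and $\pm\Pi$ by the same amount.

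Let $m(x):=\min_y\Pi(x,y)$ and $0<\tau<1$. Choose $x$ with $m(x)\ge\sup m-\tau^2$. The function
$$\Delta(x',y):=\sum_{i\in I_+}\big[\Pi(x_i',x_{-i},y)-\Pi(x,y)\big]$$
is biaffine. Moreover, $\Pi(x,y)+\tau\Delta(x',y)$ differs from $\Pi(x+\tau(x'-x),y)$ by at most $M\tau^2$, where $M$ depends only on the game. The minimax theorem thus gives $y$ with
$$\Pi(x,y)+\tau\Delta(x',y)\le m(x)+(M+1)\tau^2\qquad\text{for all }x'.$$
Taking $x'=x$ bounds the weighted regrets in $I_-$ by $(M+1)\tau^2$. Since $\Pi(x,y)\ge m(x)$, the weighted regrets in $I_+$ are at most $(M+1)\tau$. Let $\tau\to0$. ∎

## 4 Existence proves zero-sum structure

**Theorem 4.1.**

*(i) If $A$ is solvable, then every component is essentially zero-sum.*

*(ii) If $A$ satisfies (H) and is approximately solvable, then every component is zero-sum or of team type.*

Under (H), essentially zero-sum components are zero-sum. Theorems 3.1 and 4.1 therefore combine as follows.

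**Corollary 4.1.** *Under (H), exactly one of the following holds.*

1. *All components are zero-sum. Every game on $A$ has an equilibrium, obtained by conic programming.*
2. *Some components are not zero-sum, and all of those are of team type. Every game on $A$ has $\varepsilon$-equilibria for all $\varepsilon>0$, but some game has no equilibrium.*
3. *Some component is of neither kind. Some game on $A$ has no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

The proof of Theorem 4.1 needs three lemmas and four counterexamples.

### 4.1 Transferring games from sequence spaces

A *model* consists of finitely many *agents* and *channels*. Agent $k$ has an action set $\Omega_k$ and a bounded private payoff $\varphi_k:\Omega_k\to\mathbb R$. A channel between agents $k$ and $l$ has coefficients $(a,b)$ and two *signals*, which are bounded maps $f:\Omega_k\to\ell_1$ and $g:\Omega_l\to\ell_1$. It adds $a\langle f,g\rangle$ to the payoff of $k$ and $b\langle f,g\rangle$ to the payoff of $l$.

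The model *fits* $A$ if each agent $k$ can be given an owner $i(k)\in\{1,\dots,N\}$ and a unit $c_k>0$ so that every channel satisfies
$$i(k)\ne i(l),\qquad(c_ka,c_lb)\in V_{i(k)i(l)}.$$
A player may own several agents.

Represent an action of $k$ by the vector listing $\varphi_k$ and all signals of $k$. Let $\Sigma_k$ be the closed convex hull of these vectors in the $\ell_2$ norm. This set is bounded in $\ell_1$ and sequentially compact for coordinatewise convergence. The payoffs extend to $\prod_k\Sigma_k$, and we call the result the *hull game*. Two observations will be used.

**(O1)** Regrets are continuous in $\ell_2$. So if the hull game has $\varepsilon$-equilibria for all $\varepsilon>0$, they can be taken to consist of finitely supported mixed actions.

**(O2)** Suppose each $\Omega_k$ is a closed bounded convex subset of a Hilbert space, each $\varphi_k$ is continuous and concave, and all signals are linear and $\ell_2$-continuous. By weak compactness, every point of $\Sigma_k$ is then the vector of a pure action with its private payoff possibly lowered. So an equilibrium of the hull game gives an equilibrium in pure actions.

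**Lemma 4.1.** *If a model fits $A$, there is a game on $A$ with the following property. For each of its profiles there is a profile of the hull game such that the regret of each player $i$ equals $\sum_{i(k)=i}c_k\cdot(\text{regret of }k)$.*

*This remains true if we fix vectors $z_k\in X_{i(k)}$, give each agent an extra bounded scalar signal $t_k$, and add to the payoff of $k$ the term*
$$c_k^{-1}\sum_{l:\ i(l)\ne i(k)}A_{i(k)i(l)}(z_k,z_l)\,t_kt_l.\tag{4.1}$$

*Proof.* We prove the second statement; the first is the case $z_k=0$. For $i\ne j$, call $x\in X_i$ and $y\in X_j$ *orthogonal* if $A_{ij}(x,y)=A_{ji}(y,x)=0$. Starting from the $z_k$, we choose vectors in steps. Each new vector is orthogonal to all vectors of the other players from earlier steps. This imposes finitely many linear conditions at each step.

For each $i$, choose $o_i,r_i\in X_i$ linearly independent modulo the span of the $z_k$ owned by $i$. Choose $\alpha_i,\ell_i\in X_i^*$ vanishing on those $z_k$, with
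$$\alpha_i(o_i)=\ell_i(r_i)=1,\qquad\alpha_i(r_i)=\ell_i(o_i)=0.$$

Next enumerate the pairs consisting of a channel and a coordinate $n\ge0$. For each pair, Lemma 2.1 gives vectors $p_n\in X_{i(k)}$ and $q_n\in X_{i(l)}$ on which the two forms take the values $c_ka$ and $c_lb$. We take them in the kernels of their owners' functionals $\alpha$ and $\ell$. These vectors are uniformly bounded.

Define an affine map $U_i:\prod_{i(k)=i}\Sigma_k\to X_i$ as follows. Start with $o_i$. For each agent $k$ of player $i$, add $c_k\varphi_kr_i+t_kz_k$. For each channel signal $f$ or $g$ of that agent, add $\sum_nf_np_n$ or $\sum_ng_nq_n$, respectively. On the images of these maps, $u_i$ is the $c_k$-weighted sum of the payoffs of the agents of $i$. The closure $S_i$ of the image of $U_i$ is a base, since $\alpha_i=1$ on it.

Let $x_i\in S_i$. Choose $\sigma^m$ with $U_i\sigma^m\to x_i$, such that $\sigma^m$ converges coordinatewise to some $\sigma$. The value of $\ell_i$ at $U_i\sigma^m$ depends on finitely many coordinates of $\sigma^m$. So do the pairings of $U_i\sigma^m$ with any one chosen vector of another player. Hence $x_i-U_i\sigma$ lies in $\ker\ell_i$ and is orthogonal to every $S_j$, $j\neq i$.

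Thus replacing $x_i$ by $U_i\sigma$ changes no payoff. Agents with the same owner do not interact, so their weighted regrets add. ∎

### 4.2 A vector field without zeros

Let $Z:=\{z\in\ell_2:\|z\|_1\le5\}$, a closed convex subset of $\ell_2$. We call a map *smooth* if it is differentiable and its derivative is Lipschitz on bounded sets.

**Lemma 4.2.** *For $\nu\in\{0,1\}$ there are smooth functions $F_\nu,G_\nu:\ell_2\to\mathbb R$, with $G_0=0$, such that the fields $\Phi_\nu(z):=\nabla F_\nu(z)+z_2\nabla G_\nu(z)$ satisfy:*

*(a) $\Phi_\nu$ is $1$-Lipschitz on $Z$, and $z+\Phi_\nu(z)\in Z$ for all $z\in Z$;*

*(b) $\Phi_0$ has no zero in $Z$, and $\inf_Z\|\Phi_1\|>0$.*

*Proof.* The field will push forward along an infinite curve and backward on the outer part of a tube around it.

*Step 1: the curve.* Fix a $C^\infty$ function $\vartheta$ on $[0,1]$ that equals $0$ near $0$ and $\pi/2$ near $1$. For $s\in[n,n+1]$, $n\geq 0$, put
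$$g(s):=e_0+\cos s\,e_1+\sin s\,e_2+\cos\vartheta(s-n)\,e_{n+3}+\sin\vartheta(s-n)\,e_{n+4}.$$
Let $r:=\tanh$ and $\gamma:=rg$. Then $\gamma(0)=0$, $\|\gamma\|_1\le4$, and $\gamma',\gamma''$ are bounded. With $\omega(z):=e_0+\nu(z_1e_2-z_2e_1)$ we have
$$\langle\gamma,\gamma'\rangle=3rr',\qquad\langle\omega(\gamma),\gamma'\rangle=r'+\nu r^2=:v_\nu .$$
Here $0<v_0\le v_1=1$. Furthermore,
$$\|\gamma(s)-\gamma(t)\|^2=3(r(s)-r(t))^2+r(s)r(t)\|g(s)-g(t)\|^2\ge c^2\min\{|s-t|^2,1\}\tag{4.2}$$
for some $c>0$. Indeed, the first term suffices if $\min\{s,t\}\le1$. Otherwise the second does: use coordinates $1,2$ when $|s-t|\le2$, and the later coordinates when $|s-t|\ge2$.

*Step 2: the tube.* Let $\rho(z)$ be the distance from $z$ to the curve. If $\rho(z)<c/2$, then (4.2) confines a minimizing sequence of parameters to a bounded interval. So a nearest point $\gamma(s)$ exists, and
$$\langle z-\gamma(s),\gamma'(s)\rangle\le0,\quad\text{with equality if }s>0.\tag{4.3}$$
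Use Taylor's formula for $|t-s|\le1$ and the Cauchy–Schwarz inequality for $|t-s|\ge1$. With (4.2) and (4.3), they give a constant $M$ such that
$$\langle z-\gamma(s),\gamma(t)-\gamma(s)\rangle\le M\rho(z)\|\gamma(t)-\gamma(s)\|^2\qquad\text{for all }t\ge0.$$

Fix $\rho_0\in(0,1)$ with $4\rho_0<c$, $8M\rho_0\le1$ and $\rho_0\sup\|\gamma'\|\le\frac12$. Add the last displayed inequality for two points of $\{\rho<2\rho_0\}$. This shows that on this set the nearest point $\pi(z)$ is unique and $2$-Lipschitz in $z$. Consequently $\nabla\rho^2=2(z-\pi)$ there.

Put $\chi:=\max\{1-\rho^2/\rho_0^2,0\}$, $h:=1-\chi^2$ and $k:=4\chi/\rho_0^2$. Then $h$ is smooth and $\nabla h=k(z-\pi)$, where terms containing $k$ are read as zero when $\rho\ge\rho_0$. We have $h+k\ge1$, and
$$\|\nabla h\|^2=16\chi^2(1-\chi)/\rho_0^2\ge4h\qquad\text{when }h\le\tfrac12.\tag{4.4}$$

*Step 3: the field.* Let $\lambda>0$ be small, put $\sigma:=\lambda(1-4h)$, and define
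$$F_\nu:=-\tfrac12h(1+\|z\|^2)+\sigma(z_0+\nu z_1z_2),\qquad G_\nu:=-2\nu\sigma z_1 .$$
Differentiation gives
$$\Phi_\nu=-\mu\nabla h-hz+\sigma\omega,\qquad\mu:=\tfrac12(1+\|z\|^2)+4\lambda(z_0-\nu z_1z_2).$$
On $Z$ we have $\|\sigma\omega\|_1\le18\lambda$ and, for small $\lambda$, $\mu\ge\frac38(1+\|z\|^2)$.

Hence $\Phi_\nu=m(y-z)$, where $m:=\mu k+h\ge\frac38$ is bounded on $Z$ and $y:=(\mu k\pi+\sigma\omega)/m$. For small $\lambda$ we get $\|y\|_1\le4+48\lambda\le5$. So (a) holds once $F_\nu$ and $G_\nu$ are multiplied by a small positive constant. This rescaling does not affect (b), which we check before it.

*Step 4: absence of zeros.* If $\lambda/16\le h\le\frac12$, then (4.4) gives, for small $\lambda$,
$$\|\Phi_\nu\|\ge\sqrt h\,(2\mu-\|z\|)-18\lambda\ge\sqrt\lambda/16-18\lambda\ge\lambda .$$

Next suppose that $h\ge\frac12$, and that $\rho\ge\rho_0$ or $\pi(z)=0$. Then $\nabla h$ is a non-negative multiple of $z$, and $\|z\|\ge\rho\ge\rho_0/2$. So $\|\Phi_\nu\|\ge\rho_0/4-18\lambda\ge\lambda$ for small $\lambda$.

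In the remaining cases $\rho<\rho_0$. Write $\pi(z)=\gamma(s)$. The choice of $\rho_0$ gives $\langle\omega(z),\gamma'(s)\rangle\ge v_\nu(s)/2$, and
$$\langle\Phi_\nu,\gamma'\rangle=-m\langle z-\pi,\gamma'\rangle-3hrr'+\sigma\langle\omega(z),\gamma'\rangle .$$
If $h\le\lambda/16$, then $\sigma\ge3\lambda/4$, and by (4.3) this expression is at least $3\lambda v_\nu/16$. If $h\ge\frac12$ and $s>0$, then $\sigma\le-\lambda$, and it is at most $-\lambda v_\nu/2$. Since $v_0>0$, $v_1=1$ and $\gamma'$ is bounded, (b) follows. ∎

### 4.3 A min-max problem without approximate stationary points

The field $\Phi_1$ fails to be a gradient only because its coefficient $z_2$ is not differentiated. The next construction lets a maximizer and a minimizer reproduce this coefficient while exerting almost no force on it.

**Lemma 4.3.** *There are non-empty closed convex sets $Z_+,Z_-\subset\ell_2$, bounded in $\ell_1$, and smooth maps $f,g:\ell_2\to\ell_2$, with $f(Z_+)$ and $g(Z_-)$ bounded in $\ell_1$, such that $W(\zeta,\eta):=\langle f(\zeta),g(\eta)\rangle$ satisfies*
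$$\inf_{(\zeta,\eta)}\ \sup_{(\zeta',\eta')}\ \big[\langle\nabla_\zeta W,\zeta'-\zeta\rangle-\langle\nabla_\eta W,\eta'-\eta\rangle\big]>0.\tag{4.5}$$
*Both pairs range over $Z_+\times Z_-$, and the gradients are taken at $(\zeta,\eta)$.*

*Proof.* Write $F,G,\Phi$ for $F_1,G_1,\Phi_1$, and let $\delta:=\inf_Z\|\Phi\|$. Put
$$E(\xi,\eta):=F(\xi)-F(\eta)+\xi_2\big(G(\xi)-G(\eta)\big).$$
Choose $L\ge1$ that bounds $\|\nabla G\|$, $\|\nabla_\xi E\|$ and $\|\nabla_\eta E\|$ on $Z\times Z$, and such that there
$$|E|\le L\|\xi-\eta\|,\qquad\|\nabla_\xi E-\Phi(\xi)\|\le L\|\xi-\eta\|.$$
Define
$$\tau:=\frac{\delta}{2(L+1)}<1,\qquad R:=\frac{11(L+2)^2}{\delta^2},\qquad M:=\sup_Z|G|+2.$$
Fix an integer $K\ge100R/\tau$, and $\kappa\in(0,1)$ with $RL(30+2LM)\sqrt\kappa\le\tau^2$. Let $\Gamma$ be the set of integer multiples of $\kappa/K$ in $[-M,M]$.

The maximizer chooses $\zeta=(z,s,(\xi^t)_{t\in\Gamma})$ in $Z_+:=Z\times[0,1]\times Z^\Gamma$. The minimizer chooses $(\eta^t)_{t\in\Gamma}$ in $Z_-:=Z^\Gamma$. With $d_t:=\|\xi^t-\eta^t\|$, define
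$$q:=\frac RK\sum_td_t^2-5,\qquad W:=F(z)+qG(z)+\tau s(z_2-q)+\frac RK\sum_t\big[\kappa sE(\xi^t,\eta^t)-td_t^2\big].$$
Expanding $d_t^2$ writes $W$ as a finite sum of terms $a(\zeta)b(\eta)$ and $a(\zeta)\langle\xi^t,\eta^t\rangle$, with $a,b$ smooth. After relabelling coordinates, $W$ therefore has the required form.

Suppose the supremum in (4.5) tends to zero along a sequence. Pass to a subsequence on which $s$, $z_2$, $G(z)$, all $d_t$ and all $E(\xi^t,\eta^t)$ converge. Relations between these scalars below refer to their limits.

Put $\beta_t:=G(z)-\tau s-t$. Up to the factor $R/K$, the gradients of $W$ in $\xi^t$ and $\eta^t$ are
$$\kappa s\nabla_\xi E+2\beta_t(\xi^t-\eta^t)\qquad\text{and}\qquad\kappa s\nabla_\eta E-2\beta_t(\xi^t-\eta^t).$$
The deviations $\xi^t\mapsto\eta^t$ and $\eta^t\mapsto\xi^t$, taken separately, give the first inequality below. The deviation $\xi^t\mapsto\xi^t+\Phi(\xi^t)$ gives the second:
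$$2|\beta_t|d_t^2\le L\kappa s\,d_t,\qquad\kappa s\,\delta\le(L\kappa s+2|\beta_t|)\,d_t.\tag{4.6}$$

At most $3K/\sqrt\kappa$ indices have $|\beta_t|\le\sqrt\kappa$, and for them $d_t\le10$. There are at most $3MK/\kappa$ other indices, and for them (4.6) gives $d_t\le L\sqrt\kappa/2$. Therefore
$$|\partial_sW-\tau(z_2-q)|\le\frac{RL\kappa}K\sum_td_t\le\tau^2.\tag{4.7}$$

We claim that $|q-z_2|\le\tau$. There are three cases.

- If $\partial_sW=0$, the claim is (4.7).
- If $\partial_sW>0$, then $s=1$. At least $K$ indices have $|\beta_t|\le\kappa$, and for them (4.6) gives $d_t\ge\delta/(L+2)$. So $q\ge6\ge z_2+1$, which contradicts (4.7).
- If $\partial_sW<0$, then $s=0$. By (4.6), at most one $d_t$ is non-zero. So $q\le100R/K-5\le z_2+\tau$, while (4.7) gives $q\ge z_2-\tau$.

Finally, $\nabla_zW=\Phi(z)+(q-z_2)\nabla G(z)+\tau se_2$. Hence $\limsup\|\nabla_zW-\Phi(z)\|\le\delta/2$. The deviation $z\mapsto z+\Phi(z)$ shows that the supremum in (4.5) has lower limit at least $\delta^2/2$, a contradiction. ∎

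### 4.4 Four obstructions

**Proposition 4.1 (a common interest).** *If some $V_{ij}$ contains a vector with two positive entries, then $A$ is not solvable.*

*Proof.* Two agents choose $\xi,\eta\in Z$ and receive
$$\langle\xi,\eta\rangle+F_0(\xi)-\tfrac12\|\xi\|^2\qquad\text{and}\qquad\langle\xi,\eta\rangle-\tfrac12\|\eta\|^2.$$
This model fits $A$, and (O2) applies by Lemma 4.2(a). At a pure equilibrium, $\eta=\xi$ and $\langle\Phi_0(\xi),z-\xi\rangle\le0$ for all $z\in Z$. The choice $z=\xi+\Phi_0(\xi)$ contradicts Lemma 4.2(b). Now apply Lemma 4.1. ∎

**Proposition 4.2 (a one-way edge).** *If $(1,0)\in V_{ij}$ for two players in the same component, then $A$ is not solvable.*

*Proof.* Take a shortest directed path from $i$ to $j$, and rename its players $1,\dots,m$. Each owns one agent. We have $A_{k,k-1}\ne0$ for $k\ge2$, and $A_{kl}=0$ for $l\le k-2$. The forms along the path may be compact, so we use the scalar signals of Lemma 4.1.

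Choose vectors $z_k$ with $A_{k,k-1}(z_k,z_{k-1})>0$ for all $k\ge2$. This is possible because non-vanishing is an open dense condition, and signs can be corrected successively. Replace $z_k$ by $\theta^kz_k$ for a small $\theta>0$. Then set $c_1:=1$ and $c_k:=A_{k,k-1}(z_k,z_{k-1})$. With $t_0:=0$, the term (4.1) becomes
$$t_k\Big(t_{k-1}+\sum_{l>k}b_{kl}t_l\Big),\qquad b_{kl}=O(\theta^2).$$
Fix $\theta$ so that $\sum_l|b_{kl}|\le2^{-m-2}$ for all $k$.

Agents $1$ and $m$ choose non-negative sequences $\mu$ and $\lambda$, each of sum at most one. Put
$$t_1:=\sum_{n\ge0}2^{-n}\mu_n,\quad\varphi_1:=\frac{\mu_0}3,\qquad t_m:=\sum_{n\ge0}2^{-n}\lambda_n,\quad\varphi_m:=-2^m\sum_{n\ge0}4^{-n}\lambda_n .$$
One channel adds $\langle\mu,\lambda\rangle$ to the payoff of agent $1$ and nothing to that of agent $m$. Every other agent chooses $t_k\in[0,1]$, with $\varphi_k:=-t_k^2/2$. The model fits $A$, and (O2) applies. Suppose it has a pure equilibrium.

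Agent $m$ maximizes $\sum_n\lambda_n2^{-n}(t_{m-1}-2^{m-n})$. If $t_{m-1}=0$, then $\lambda=0$. Otherwise $\lambda$ is a probability vector on at most two indices, each satisfying $2^{-n}<2^{-m}t_{m-1}$. In both cases $t_m\le t_{m-1}$.

For $1<k<m$, the number $t_k$ is the projection of $t_{k-1}+\sum_{l>k}b_{kl}t_l$ onto $[0,1]$. If $t_l\le2t_{l-1}$ for all $l>k$, the sum has absolute value at most $t_k/2$. Downward induction therefore shows that $t_k\le2t_{k-1}$, and that $t_k=0$ forces $t_{k-1}=0$.

If $t_{m-1}=0$, then all $t_k$ vanish and $\lambda=0$. But the only best reply of agent $1$ is then $\mu=e_0$, which gives $t_1=1$.

If $t_{m-1}>0$, consider the coefficients of the $\mu_n$ in the payoff of agent $1$. One of them is at least $\frac12-\frac1{16}$, and those outside the support of $\lambda$ are at most $\frac13+\frac1{16}$. So $\mu$ is a probability vector on the support of $\lambda$. This gives $t_1<2^{-m}t_{m-1}\le t_1$.

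Both cases are impossible, and Lemma 4.1 concludes the proof. ∎

**Proposition 4.3 (an unbalanced cycle).** *Let $i_1,\dots,i_m,i_{m+1}=i_1$ be players, with consecutive ones distinct. If $(1,b_k)\in V_{i_{k+1}i_k}$ for all $k$ and $|b_1\cdots b_m|<1$, then $A$ is not approximately solvable.*

*Proof.* By repeating the walk, we may assume that $m\ge3$ and $|b_1\cdots b_m|\le\frac17$. If some $b_k$ vanishes, rotate the walk so that $b_m=0$. Agent $k$ is owned by $i_k$, and indices are cyclic. A choice of units replaces $b_k$ by $b_kc_{k+1}/c_k$. We may thus assume that $|b_k|\le1$ for $k<m$, and $|b_m|\le\frac17$.

Let $\psi(z):=z+\Phi_1(z)$, a $2$-Lipschitz self-map of $Z$. Put $f_m:=\psi$, and let $f_k$ be the identity for $k<m$. Agent $k$ chooses $x_k\in Z$ and has
$$\varphi_k:=-\tfrac12\|x_k\|^2-\tfrac{b_k}2\|f_k(x_k)\|^2.$$
Agents $k+1$ and $k$ share a channel with coefficients $(1,b_k)$ and signals $x_{k+1}$ and $f_k(x_k)$. The model fits $A$. Up to terms independent of $x_k$, the payoff of agent $k$ is
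$$-\tfrac12\|x_k-f_{k-1}(x_{k-1})\|^2-\tfrac{b_k}2\|x_{k+1}-f_k(x_k)\|^2 .$$

By (O1) and Lemma 4.1, it suffices to exclude a sequence of mixed profiles whose regrets tend to zero. Agents $k<m$ have concave payoffs and linear signals, so we may replace their mixed actions by their means. Only $x_m$ remains random. Put
$$d_1:=\|x_1-\mathbb E\psi(x_m)\|,\qquad d_k:=\big(\mathbb E\|x_k-x_{k-1}\|^2\big)^{1/2}\quad(2\le k\le m),$$
and pass to a subsequence on which these numbers converge.

Let agent $k$ move each of its actions a fraction $\tau$ of the way to $\mathbb Ef_{k-1}(x_{k-1})$. For $k<m$, it gains at least $\tau d_k(d_k-d_{k+1})-O(\tau^2)$. For $k=m$, note that
$$\big(\mathbb E\|\psi(x_m)-x_1\|^2\big)^{1/2}\le d_1+\big(\mathbb E\|\psi(x_m)-\psi(x_{m-1})\|^2\big)^{1/2}\le d_1+2d_m .$$
So agent $m$ gains at least $\tau d_m\big(d_m-\frac27(d_1+2d_m)\big)-O(\tau^2)$.

Let the regrets tend to zero, and then let $\tau\to0$. The limits satisfy $d_1\le\dots\le d_m\le\frac67d_m$, so all of them vanish. It follows that $\|\Phi_1(x_1)\|=\|\psi(x_1)-x_1\|\to0$, contrary to Lemma 4.2(b). ∎

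**Proposition 4.4 (two opposing teams).** *Let $m\ge2$ be even. Let $i_0,\dots,i_{m+1}$ be players, with consecutive ones distinct, and let $c_0,\dots,c_{m+1}>0$. Suppose $V_{i_ki_{k+1}}$ contains $(c_k,c_{k+1})$ for $k\in\{0,m\}$, and $(c_k,-c_{k+1})$ for $0<k<m$. Then $A$ is not approximately solvable.*

*Proof.* Take $Z_\pm,f,g$ from Lemma 4.3, and let $B$ bound the $\ell_1$ norms on $f(Z_+)$ and $g(Z_-)$. Agents $0,1$ choose $\hat\zeta,\zeta\in Z_+$. Agents $m,m+1$ choose $\eta,\hat\eta\in Z_-$. Each agent $1<k<m$ chooses $y_k$ with $\|y_k\|_1\le B+1$. Put $y_1:=f(\zeta)$ and $y_m:=g(\eta)$.

For $0<k<m$, a channel makes agent $k+1$ pay $\langle y_k,y_{k+1}\rangle$ to agent $k$. Agents $0$ and $1$ both receive $\Lambda\langle\hat\zeta,\zeta\rangle$, and agents $m$ and $m+1$ both receive $\Lambda\langle\hat\eta,\eta\rangle$. Each of these four agents has private payoff $-\frac\Lambda2\|\cdot\|^2$, and the others have none. The model fits $A$. By smoothness, we can fix $\Lambda$ so large that the payoffs of agents $1$ and $m$ are $1$-strongly concave in their own actions.

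Suppose the regrets tend to zero along a sequence of mixed profiles. From now on, $y_k$ denotes the mean signal.

Put $y_k^*:=y_1$ for odd $k$ and $y_k^*:=y_m$ for even $k$. The vectors $D_k:=y_k-y_k^*$ satisfy $D_1=D_m=0$, so
$$\sum_{1<k<m}\langle D_k,y_{k+1}-y_{k-1}\rangle=\sum_{1<k<m}\langle D_k,D_{k+1}-D_{k-1}\rangle=0 .$$
Hence the gains from the deviations $y_k\mapsto y_k^*+h_k$, with $\|h_k\|_1\le1$, add up to $\sum_k\langle h_k,y_{k+1}-y_{k-1}\rangle$. It follows that $y_{k+1}-y_{k-1}\to0$ in $\ell_\infty$. These vectors are bounded in $\ell_1$, so they tend to zero in $\ell_2$ too. Thus
$$y_2-y_m\to0,\qquad y_{m-1}-y_1\to0,$$
which is trivially true when $m=2$.

Let $\zeta^*$ and $\eta^*$ be the pure best replies of agents $1$ and $m$. Strong concavity gives $\mathbb E\|\zeta-\zeta^*\|^2\to0$ and $\mathbb E\|\eta-\eta^*\|^2\to0$. The best replies of agents $0$ and $m+1$ are $\mathbb E\zeta$ and $\mathbb E\eta$, and their payoffs are also strongly concave. Consequently
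$$\mathbb E\hat\zeta-\zeta^*,\qquad\mathbb E\hat\eta-\eta^*,\qquad y_2-g(\eta^*),\qquad y_{m-1}-f(\zeta^*)$$
all tend to zero.

The optimality condition for $\zeta^*$ reads
$$\big\langle Df(\zeta^*)^\top y_2+\Lambda(\mathbb E\hat\zeta-\zeta^*),\ \zeta'-\zeta^*\big\rangle\le0\qquad\text{for all }\zeta'\in Z_+ .$$
Its first vector is $\nabla_\zeta W(\zeta^*,\eta^*)+o(1)$. The corresponding vector for $\eta^*$ is $-\nabla_\eta W(\zeta^*,\eta^*)+o(1)$. This contradicts (4.5). Now apply (O1) and Lemma 4.1. ∎

*Proof of Theorem 4.1.* Fix a component $I$. We first show that no $V_{ij}$ with $i,j\in I$ contains $(1,0)$.

In case (i), this is Proposition 4.2. In case (ii), suppose $(1,0)\in V_{ij}$, and follow the step from $j$ to $i$ by a directed path from $i$ back to $j$. By (H), the form on each arc $k\to l$ of this path is not compact, so $V_{lk}$ contains a vector $(1,b)$. The closed walk has product zero, contrary to Proposition 4.3.

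Thus each $V_{ij}$ with $i,j\in I$ is either $\{0\}$ or spanned by $(1,r_{ij})$, where $r_{ij}\ne0$ and $r_{ji}=1/r_{ij}$. Call the pairs of the second kind *edges*. Proposition 4.3, applied in both directions, shows that the product of the $|r_{ij}|$ around every cycle of edges is one. Hence there are weights $w_i>0$ with $w_i=|r_{ij}|w_j$ on every edge. Then $V_{ij}$ is spanned by
$$(1/w_i,\ \pm1/w_j),$$
and we call the edge *positive* or *negative* according to the sign.

(i) By Proposition 4.1, all edges are negative. So $(w_i,w_j)\perp V_{ij}$ for all distinct $i,j\in I$. This says that $w_iA_{ij}+w_jA_{ji}^\top$ is compact.

(ii) By (H), we have $w_iA_{ij}=\pm w_jA_{ji}^\top$ on edges, and $A_{ij}=0$ on all other pairs in $I$. In particular, the graph of edges is connected. If no edge is positive, then $I$ is zero-sum.

Otherwise, consider the walks along negative edges that start at an endpoint of a positive edge. Let $I_+$ and $I_-$ be the sets of players reached by such walks of even and odd length, respectively. By connectedness, they cover $I$.

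If they shared a player, two such walks could be joined. This would give a walk consisting of a positive edge, an odd number of negative edges, and a positive edge. Proposition 4.4, with $c_k=1/w_{i_k}$, excludes this.

So $I_+$ and $I_-$ partition $I$. Every positive edge lies in $I_+$, and every negative edge joins $I_+$ to $I_-$. Therefore $I$ is of team type. ∎

## 5 Applications and Examples

In the first two examples, $X_i=\ell_2$ and $A_{ij}(x,y)=a_{ij}\langle x,y\rangle$. Assumption (H) then holds.

**Example 5.1 (a cycle of strictly competitive games).** Place $N\ge3$ players on a cycle. Let $a_{k+1,k}=1$ and $a_{k,k+1}=-1$, except that $a_{N,1}=-c$ with $c>0$. All other coefficients vanish.

Every proper subnetwork is a union of paths, and its components are zero-sum for suitable weights. For $c=1$, the whole cycle is zero-sum, and each game on it is solved by one conic program. For every $c\ne1$, Proposition 4.3 gives a game with no $\varepsilon$-equilibrium for some $\varepsilon>0$.

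**Example 5.2 (a path of four players).** Let
$$a_{12}=a_{21}=a_{34}=a_{43}=1,\qquad a_{23}=-a_{32}=1,$$
with all other coefficients zero. The subnetwork on $\{1,2,3\}$ is in case 2 of Corollary 4.1. Adding the fourth player moves the network to case 3, although the underlying graph is a tree.

**Example 5.3 (time-dependent payoffs).** Consider a network version of the payoffs in [5, Section 5.5]. Let $X_i=L^2([0,T];\mathbb R^{m_i})$ and
$$A_{ij}(x,y)=\int_0^Tx(t)^\top B_{ij}(t)y(t)\,dt-\int_0^T\!\!\int_0^Tx(s)^\top C_{ij}(s,t)y(t)\,ds\,dt,$$
with bounded measurable coefficients. The double integral is a compact form. The first integral is compact only if its coefficient vanishes almost everywhere.

A strongly connected network of this kind is therefore solvable, on all bases, if and only if
$$w_iB_{ij}(t)+w_jB_{ji}(t)^\top=0\qquad\text{for all }i\ne j\text{ and almost all }t,$$
for some constants $w_i>0$. The instantaneous interactions must be zero-sum, while the delayed ones are unrestricted.

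## 6 Future directions

The classification of exact solvability is complete in our setting, but that of approximate solvability is proved only under (H). The assumption cannot simply be deleted from Theorem 4.1(ii), since every network of compact forms is solvable. *Which networks that violate (H) are approximately solvable?*

Our counterexamples use bases built for the given network. One can instead prescribe the cones and let the forms vary. *For which cones does every network game on their bases have an equilibrium?*

## References

[1] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. Preprint, 2026.

[2] L. M. Bregman and I. N. Fokin. On separable non-cooperative zero-sum games. *Optimization* 44, 1998.

[3] Y. Cai, O. Candogan, C. Daskalakis and C. Papadimitriou. Zero-sum polymatrix games: a generalization of minmax. *Math. Oper. Res.* 41, 2016.

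[4] Y. Cai and C. Daskalakis. On minmax theorems for multiplayer games. *SODA*, 2011.

[5] N. Dimou. On the equivalence of zero-sum games and conic programs. arXiv:2302.03066.

[6] J. Elliott, C. Ickstadt, T. Theobald and E. Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495.

[7] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[8] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5, 1989.

[9] A. Hollender, G. Maystre and S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. *ICLR*, 2025.

[10] R. Holzman. The minimax property in infinite two-person win-lose games. arXiv:2310.19314.

[11] C. Ickstadt, T. Theobald, E. Tsigaridas and A. Varvitsiotis. Semidefinite network games: multiplayer minimax and complementarity problems. Preprint, 2023.

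[12] Y. J. Levy. On games without approximate equilibria. *Int. J. Game Theory* 49, 1125–1128, 2020.

[13] P.-K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.* 93, 1985.

[14] A. McLennan and R. Tourky. Imitation games and computation. *Games Econ. Behav.* 70, 2010.

[15] H. Nikaidô and K. Isoda. Note on non-cooperative convex games. *Pacific J. Math.* 5, 1955.

[16] R. S. Simon and G. Tomkowicz. A Bayesian game without ε-equilibria. *Israel J. Math.* 227, 215–231, 2018.

[17] R. S. Simon and G. Tomkowicz. A measure theoretic paradox from a continuous colouring rule. Preprint, 2022.

[18] B. von Stengel and D. Koller. Team-maxmin equilibria. *Games Econ. Behav.* 21, 1997.
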